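# Longer interior-point steps from simultaneous random right-hand sides for convex quadratic symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much an interior-point method can gain by solving its Newton system for $p$ right-hand sides at once. For convex quadratic programming over a symmetric cone of dimension $N$, we give a randomized primal-dual method. Each iteration solves one Nesterov–Todd system for $p$ random right-hand sides, all drawn in advance, and then for one more. From a feasible central point, the method reduces the barrier parameter by a factor $\epsilon$ in $O((1+\sqrt{N/p}\,\ln 2N)\ln(1/\epsilon))$ expected iterations. On the nonnegative orthant, $\ln 2N$ improves to $\sqrt{\ln 2N}$, and the remaining work is $O(Np)$ operations per iteration. The solves may leave polynomially small residuals in the complementarity equation. For linear programming, we also show that the step length is optimal up to a factor $O(\sqrt{\ln 2N})$ among methods that solve a bounded number of batches with the Newton matrix of one central point. This lower bound concerns a single iteration.

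**Keywords.** symmetric cone programming, convex quadratic programming, interior-point method, multiple right-hand sides, randomized algorithm, iteration complexity

## 1. Introduction

The aim of this paper is to show that solving $p$ Newton systems in parallel, all with the same matrix, lengthens the guaranteed step of a path-following interior-point method (IPM) by a factor that grows like $\sqrt p$.

Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $N$ and rank $n$, with cone of squares $\mathcal K$. We consider the pair

$$(P)\qquad \min\ f(x):=\tfrac12\langle x,\mathcal Hx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad \mathcal Ax=b,\ \ x\in\mathcal K,$$

$$(D)\qquad \max\ -\tfrac12\langle x,\mathcal Hx\rangle+b^Ty\quad\text{s.t.}\quad \mathcal A^Ty+z=\mathcal Hx+c,\ \ z\in\mathcal K .$$

Here $\mathcal H$ is self-adjoint and positive semidefinite, and $\mathcal A:\mathcal J\to\mathbb R^m$ is linear. The inner product is specified in section 2.

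**Assumption 1.** The map $\mathcal A$ is surjective, and $(P)$ and $(D)$ have feasible points with $x,z\in\operatorname{int}\mathcal K$.

Li and Toh [15] analyzed an inexact infeasible IPM for this pair and proved an $O(n^2\ln(1/\epsilon))$ iteration bound. They were motivated by problems so large that each Newton system must be solved iteratively. A preconditioner or a factorization, once built, can serve many right-hand sides concurrently, whereas the outer iterations are sequential. It is therefore natural to ask whether concurrent solves can replace outer iterations.

The classical bound for feasible path-following methods is $O(\sqrt n\ln(1/\epsilon))$; see [17] for convex quadratic programming, [20, 22] for symmetric cones, and [11] for inexact directions. Mehrotra's corrector [16] and Gondzio's multiple centrality correctors [10] use extra solves with one matrix and work very well in practice. Their solves are sequential, because each right-hand side depends on the previous solution. The same holds for power-series methods [18], whose iteration bounds approach $\sqrt n$ from above as the order grows. Weighted barriers replace $n$ by the number of constraints, up to logarithmic factors, for linear programming (LP) [14] and for semidefinite programming [23].

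At the other extreme, $N$ solves determine the whole inverse of the Newton matrix. Hence $\lceil N/p\rceil$ batches of $p$ solves always suffice if all other work is free. Jiang, Kyng and Zöcklein [13] recently showed for LP that, given the full projection matrix, the duality gap can be reduced by a constant factor in $\widetilde O(N^2)$ further operations. For $p\le\sqrt N$, none of these results improves on $\sqrt N$ iterations for a general LP with $\Theta(N)$ constraints.

We prove two results.

* Theorem 1 gives a method with one matrix, one batch of $p$ solves and one further solve per iteration. From a feasible point near the central path, it needs $O((1+\sqrt{N/p}\,\ln 2N)\ln(1/\epsilon))$ iterations in expectation. For example, linear and convex quadratic programs need $\widetilde O(n^{1/4}\ln(1/\epsilon))$ iterations when $p=\sqrt n$. Corollary 1 treats a sufficiently large infeasible starting point.
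* Theorem 2 shows that, on a suitable random LP, a bounded number of batches with the Newton matrix of one central point cannot remove more than a fraction $O(\sqrt{p/N})$ of the gap, except with small probability.

Up to logarithmic factors, our bound is below the classical one when $p$ exceeds $N/n$. This threshold is a constant for orthants and for products of cones of bounded dimension. It is about $n/2$ for the semidefinite cone of order $n$. The saving is in the number of Newton matrices and of sequential solves. We do not claim fewer solves in total, and we prove no matching lower bound for a whole run.

The idea is as follows. Over a step of length about $\sqrt{k/N}$, the Newton direction needs a nonlinear correction whose trace is only $O(k)$. The Newton system is self-adjoint, so one solve with a random right-hand side gives a random linear measurement of the error of *any* correction proposed later. A multiplicative-weights recursion uses one such measurement per update. It finds an adequate correction after $\widetilde O(k)$ updates, without any further solve.

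Several ingredients are borrowed. The parametrization of the central path by $x-z$, and the use of its monotonicity to drive a stochastic mirror-descent recentering, are taken from [13], where coordinates are sampled and the full matrix is required. The linear part of our direction is Darvay's [5]. The recursion is of the type studied in [1, 9], with sampled gradients as in [3, 12], and its noise is bounded by the device of [19]. Other uses of randomization in Newton-type methods include [4, 21].

Section 2 collects facts about Euclidean Jordan algebras. Section 3 introduces the neighborhood and the Newton system. Section 4 presents the algorithm and its complexity, and section 5 proves the key lemma. Section 6 contains the lower bound.

## 2. Euclidean Jordan algebras

We follow [8]. The unit of $\mathcal J$ is $e$. We write $L(x)y=x\circ y$ and $Q(x)=2L(x)^2-L(x^2)$, and $x\succeq y$ means $x-y\in\mathcal K$. Every $Q(w)$ maps $\mathcal K$ into $\mathcal K$.

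If $x=\sum_i\lambda_ic_i$ is a spectral decomposition, we put $\psi(x)=\sum_i\psi(\lambda_i)c_i$ for a scalar function $\psi$, and $\|x\|_\infty=\max_i|\lambda_i|$. The latter equals the operator norm of $L(x)$. Let $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$ be the Peirce decomposition for the frame $\{c_i\}$. On $\mathcal J_{ij}$:

* $L(\psi(x))$ is multiplication by $(\psi(\lambda_i)+\psi(\lambda_j))/2$;
* $Q(x)$ is multiplication by $\lambda_i\lambda_j$;
* for smooth $\psi$, the derivative of $x\mapsto\psi(x)$ is multiplication by the divided difference of $\psi$ at $\lambda_i,\lambda_j$ [24].

We use the associative inner product

$$\langle x,y\rangle=\operatorname{trace}L(x\circ y)$$

and its norm $\|\cdot\|$. On a simple component, this is the usual trace inner product multiplied by the ratio of dimension to rank [8, Propositions II.4.3 and III.4.2]. On the orthant it is the standard inner product. The cone $\mathcal K$ is self-dual for it, and any instance can be written in terms of it. The numbers $\omega_i=\langle e,c_i\rangle$ satisfy $\omega_i\ge1$ and $\sum_i\omega_i=N$. In particular,

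$$\|e\|^2=N,\qquad \|x\|^2=\sum_i\omega_i\lambda_i^2\ge\|x\|_\infty^2 .$$

The barrier $B(x)=-\langle e,\ln x\rangle$ is convex and decreasing with respect to $\succeq$. It satisfies $B(Q(w)x)=B(x)+2B(w)$ for $w,x\succ0$.

**Lemma 1.** The set
$$\mathcal C=\{(x,z,\tau):\ x\succ0,\ \tau>0,\ z\succeq\tau^2x^{-1}\}$$
is closed under positive linear combinations, and under adding elements of $\mathcal K$ to $x$ and $z$.

*Proof.* For $x\succ0$ and any $w$, put $\tilde w=Q(x^{1/2})w$. The identity $Q(Q(s)t)=Q(s)Q(t)Q(s)$ gives
$$\tau^2x^{-1}-2\tau w+Q(w)x=Q(x^{-1/2})(\tau e-\tilde w)^2\succeq0,$$
with equality at $w=\tau x^{-1}$. Hence $z\succeq\tau^2x^{-1}$ if and only if $z-2\tau w+Q(w)x\succeq0$ for all $w$. This expression is linear in $(x,z,\tau)$ and increasing in $x$ and $z$. □

**Lemma 2.** Let $\Phi(u)=\ln\langle e,\cosh u\rangle$, so that $\nabla\Phi(u)=\sinh u/\langle e,\cosh u\rangle$. Then $\Phi(0)=\ln N$, and for all $u,h\in\mathcal J$,
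$$\Phi(u)\ge\|u\|_\infty-\ln2,\qquad |\langle\nabla\Phi(u),h\rangle|\le\|h\|_\infty,$$
$$\Phi(u+h)\le\Phi(u)+\langle\nabla\Phi(u),h\rangle+\tfrac12\|h\|_\infty^2 .$$

*Proof.* The first inequality uses $\omega_i\ge1$. The second follows from $|\langle c_i,h\rangle|\le\omega_i\|h\|_\infty$.

For the third, let $F(u)=\langle e,\cosh u\rangle$. Since $\cosh$ is convex, the divided difference of $\sinh$ at $\lambda_i,\lambda_j$ is at most $(\cosh\lambda_i+\cosh\lambda_j)/2$. The Peirce decomposition therefore gives
$$\nabla^2F(u)[h,h]\le\langle h,L(\cosh u)h\rangle=\langle h^2,\cosh u\rangle\le\|h\|_\infty^2F(u).$$
Thus $\nabla^2\Phi(u)[h,h]\le\nabla^2F(u)[h,h]/F(u)\le\|h\|_\infty^2$ at every $u$. □

Throughout, we put $\ell=\ln 2N$ and

$$\sigma^2=\begin{cases}1&\text{if $\mathcal K$ is the nonnegative orthant},\\ 11\ell&\text{otherwise}.\end{cases}$$

Fix an orthonormal basis $b_1,\dots,b_N$ of $\mathcal J$, taking the coordinate basis for the orthant. A *probe* is a random element $g=\sum_l\varepsilon_lb_l$, where the $\varepsilon_l$ are independent uniform signs. The next lemma is the reason for our choice of inner product.

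**Lemma 3.** For a probe $g$ and any $d\in\mathcal J$,
$$\mathbb E[\langle g,d\rangle g]=d,\qquad \mathbb E\|g\|_\infty^2\le\sigma^2,\qquad \mathbb E[\langle g,d\rangle^2\|g\|_\infty^2]\le\sigma^2\|d\|^2 .$$

*Proof.* The first identity is immediate. So are the other two for the orthant, where $\|g\|_\infty=1$.

In general, the Peirce decomposition shows that $L(y^2)-L(y)^2$ is positive semidefinite. Hence
$$\sum_l\|L(b_l)y\|^2=\sum_l\|L(y)b_l\|^2=\operatorname{trace}L(y)^2\le\operatorname{trace}L(y^2)=\|y\|^2,$$
so $\sum_lL(b_l)^2$ has norm at most $1$. For symmetric $N\times N$ matrices $A_l$ with $\|\sum_lA_l^2\|\le1$, one has $\Pr(\|\sum_l\varepsilon_lA_l\|\ge s)\le2Ne^{-s^2/2}$ [25]. Therefore $\Pr(\|g\|_\infty^2\ge2\ell+s)\le e^{-s/2}$ for $s\ge0$, and
$$(\mathbb E\|g\|_\infty^4)^{1/2}\le2\ell+\sqrt8 .$$
Since $\mathbb E\langle g,d\rangle^4\le3\|d\|^4$ and $\sqrt3(2\ell+\sqrt8)\le11\ell$, the Cauchy–Schwarz inequality completes the proof. □

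## 3. The central path and its neighborhood

For $x,z\succ0$ and $\mu>0$, define
$$\Psi(x,z,\mu)=\frac{\langle x,z\rangle}{\mu}-N+N\ln\mu+B(x)+B(z).$$
This function vanishes on the central path, where $z=\mu x^{-1}$. For a real number $0<k\le N$, our neighborhood is

$$\mathcal N_k=\left\{(x,y,z,\mu):\ \begin{array}{l}\mathcal Ax=b,\quad \mathcal A^Ty+z=\mathcal Hx+c,\quad x,z\succ0,\\[2pt] \Psi(x,z,\mu)\le k,\quad z\succeq\frac\mu4x^{-1}\end{array}\right\}.$$

Let $w\succ0$ be the Nesterov–Todd (NT) scaling point, defined by $Q(w)z=x$. For a given $\mu$, we scale primal elements by $\mu^{-1/2}Q(w^{-1/2})$ and dual elements by $\mu^{-1/2}Q(w^{1/2})$. Both $x$ and $z$ are mapped to one element $v\succ0$. This scaling turns $\Psi(\cdot,\cdot,\mu)$ into $\Psi(\cdot,\cdot,1)$, and it turns the last condition in $\mathcal N_k$ into membership of $\mathcal C$ with $\tau=\frac12$. Since $\lambda^2-1-2\ln\lambda\ge(\lambda-1)^2$,

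$$\Psi(x,z,\mu)=\|v\|^2-N+2B(v)\ge\|v-e\|^2. \tag{1}$$

**Lemma 4.** Let $(x,y,z,\mu)\in\mathcal N_k$, $\alpha=\frac1{400}\sqrt{k/N}$ and $\mu^+=(1-\alpha)\mu$. Then
$$\langle x,z\rangle\le4N\mu,\qquad\Psi(x,z,\mu^+)\le1.01k,$$
and the scaled point for $\mu^+$ satisfies $v\succeq e/2$.

*Proof.* By (1), $\langle x,z\rangle/\mu\le(\sqrt N+\sqrt k)^2\le N+3\sqrt{Nk}\le4N$. Therefore
$$\Psi(x,z,\mu^+)-\Psi(x,z,\mu)=\frac{\alpha}{1-\alpha}\frac{\langle x,z\rangle}{\mu}+N\ln(1-\alpha)\le\frac{\alpha^2N+3\alpha\sqrt{Nk}}{1-\alpha}\le0.01k .$$
Finally, $z\succeq\frac{\mu^+}4x^{-1}$ gives $v\succeq v^{-1}/4$. □

From now on we scale with $\mu^+$. The Newton system with right-hand side $g\in\mathcal J$ is

$$\begin{aligned}-\mathcal H\Delta x+\mathcal A^T\Delta y+\Delta z&=0,\\ \mathcal A\Delta x&=0,\\ d_x+d_z&=g,\end{aligned} \tag{2}$$

where $d_x$ and $d_z$ are the scaled forms of $\Delta x$ and $\Delta z$. Eliminating $\Delta z$ gives the augmented system of [15], with leading block $-\mathcal H-Q(w)^{-1}$. A *$\delta$-solution* of (2) satisfies the first two equations and $\|d_x+d_z-g\|\le\delta$.

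Let $\mathcal M$ be the $N$-dimensional space of scaled pairs $(d_x,d_z)$ allowed by the first two equations. For two such pairs,

$$\langle d_x,d_z'\rangle=\langle\Delta x,\mathcal H\Delta x'\rangle/\mu^+=\langle d_x',d_z\rangle,\qquad\langle d_x,d_z\rangle\ge0. \tag{3}$$

Hence $\|d_x\|^2+\|d_z\|^2\le\|d_x+d_z\|^2$ on $\mathcal M$, and (2) has a unique solution. We define the linear operator $C$ by $Cg=d_x-d_z$. By (3), $\langle g',Cg\rangle=\langle d_x',d_x\rangle-\langle d_z',d_z\rangle$, so **$C$ is self-adjoint**. Also by (3), the gap $\langle x,z\rangle$ is a convex function on $(v,v)+\mathcal M$, the set of scaled pairs satisfying the linear constraints.

Put $t=2(e-v)$. For $a\in\mathcal J$, define
$$\phi(a)=(a^2+4e)^{1/2}-2e,\qquad d(a)=C(t+\phi(a))-a,$$
$$X(a)=e+\tfrac12(\phi(a)+a),\qquad Z(a)=e+\tfrac12(\phi(a)-a).$$
Then $\phi(a)\succeq0$, $X(a)\succ0$ and $Z(a)=X(a)^{-1}$. The element $\phi(a)$ is a proposed correction to the right-hand side $t$, and $d(a)$ measures its error.

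**Lemma 5.** Let $(d_x,d_z)$ solve (2) with right-hand side $t+\phi(a)$, and put $x(a)=v+d_x$, $z(a)=v+d_z$. Then

$$x(a)=X(a)+\tfrac12d(a),\qquad z(a)=Z(a)-\tfrac12d(a), \tag{4}$$

$$\langle x(a),z(a)\rangle=N-\tfrac12\langle a,d(a)\rangle-\tfrac14\|d(a)\|^2, \tag{5}$$

$$2\langle a,d(a)\rangle+\|d(a)\|^2\le4\|v-e\|^2. \tag{6}$$

*Proof.* We have $x(a)+z(a)=2e+\phi(a)$ and $x(a)-z(a)=a+d(a)$. This gives (4). Equation (5) follows from $\langle X(a),Z(a)\rangle=N$ and $X(a)-Z(a)=a$. By (3) and $\langle v,\phi(a)\rangle\ge0$,
$$0\le\langle x(a)-v,z(a)-v\rangle\le\langle x(a),z(a)\rangle-2\langle v,e\rangle+\|v\|^2 .$$
Substituting (5) gives (6). □

The following observation makes batching possible. Let $(d_x,d_z)\in\mathcal M$ be any computed pair. Since $C$ is self-adjoint,

$$\langle d_x+d_z,\,d(a)\rangle=\langle d_x-d_z,\,t+\phi(a)\rangle-\langle d_x+d_z,\,a\rangle\qquad\text{for every }a\in\mathcal J. \tag{7}$$

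The right-hand side can be evaluated without solving another system.

## 4. A randomized inexact interior-point algorithm

Given a batch size $p\ge1$, we set

$$k=\min\Big\{N,\ \frac{p}{10^5\sigma^2\ell}\Big\},\qquad\alpha=\frac1{400}\sqrt{\frac kN},\qquad R=3k,$$

$$\eta=\frac1{500\sigma^2k},\qquad\delta=10^{-3}\min\Big\{\frac kN,\ \frac1{\sigma\sqrt k}\Big\}.$$

The constants have not been optimized.

**Algorithm BPF (batched path following).** Let $\epsilon\in(0,1)$, and let $(x,y,z,\mu)=(x_0,y_0,z_0,\mu_0)\in\mathcal N_k$. While $\mu>\epsilon\mu_0$, do the following.

1. Put $\mu^+=(1-\alpha)\mu$. Compute $w$, $v$ and $t=2(e-v)$.
2. Draw independent probes $g_1,\dots,g_p$. In parallel, compute a $\delta$-solution $(d_x^j,d_z^j)$ of (2) for each $g_j$.
3. Put $u_0=0$. For $j=1,\dots,p$, compute
$$\begin{aligned}a_j&=R\,\nabla\Phi(u_{j-1}),\\ s_j&=\langle d_x^j-d_z^j,\,t+\phi(a_j)\rangle-\langle d_x^j+d_z^j,\,a_j\rangle,\\ u_j&=u_{j-1}+\eta s_jg_j .\end{aligned}$$
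4. Compute a $\delta$-solution $(\Delta x,\Delta y,\Delta z)$ of (2) with right-hand side $t+\frac1p\sum_j\phi(a_j)$.
5. If $(x+\frac1{10}\Delta x,\ y+\frac1{10}\Delta y,\ z+\frac1{10}\Delta z,\ \mu^+)\in\mathcal N_k$, accept this point. Otherwise keep the current point.

**Assumption 2.** The systems in step 2 are solved separately. That is, the residual of the $j$th system is determined by $g_j$ and by the history before the iteration.

Exact solves satisfy this assumption, as do separate runs of a deterministic iterative solver. The residual in step 4 may be arbitrary within the tolerance.

The elements $u_{j-1}$, $a_j$ and $\phi(a_j)$ share a Jordan frame. Step 3 therefore costs $p$ spectral decompositions, two spectral function evaluations for each, and $O(Np)$ other operations. For products of orthants and second-order cones this is $O(Np)$ operations in all, counting scalar exponentials and square roots. That is proportional to the size of the output of step 2.

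**Lemma 6.** Under Assumptions 1 and 2, from any current point in $\mathcal N_k$, step 5 accepts with probability at least $1/2$.

We prove Lemma 6 in section 5. It yields our main result.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that the starting point lies in $\mathcal N_k$, as every feasible central point does. Then Algorithm BPF terminates with a feasible point satisfying $\langle x,z\rangle\le4N\epsilon\mu_0$. For $\epsilon\le1/2$, the expected number of iterations is

$$O\Big(\Big(1+\sqrt{\frac Np}\,\ln2N\Big)\ln\frac1\epsilon\Big).$$

If $\mathcal K$ is the nonnegative orthant, it is

$$O\Big(\Big(1+\sqrt{\frac{N\ln2N}p}\Big)\ln\frac1\epsilon\Big).$$

Each iteration uses one NT matrix, one batch of $p$ solves whose right-hand sides are known in advance, and one further solve.

*Proof.* All iterates lie in $\mathcal N_k$, so the bound on the gap follows from Lemma 4. The algorithm stops after at most $\lceil\alpha^{-1}\ln(1/\epsilon)\rceil$ accepted steps. By Lemma 6, each takes at most two iterations in expectation. Finally, $\alpha^{-1}=O(1+\sigma\sqrt{N\ell/p})$. □

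A central starting point can be obtained by the usual big-$M$ construction (compare [17]). Let $x_0=\rho_1e$, $z_0=\rho_2e$ and $\mu_0=\rho_1\rho_2$, where $\rho_1,\rho_2>0$. Put
$$r_P=b-\mathcal Ax_0,\qquad r_D=z_0-\mathcal Hx_0-c .$$
Consider the following instance of $(P)$ over $\mathcal K\times\mathbb R_+^2$:

$$\min\ f(x)+\mu_0\xi\quad\text{s.t.}\quad\mathcal Ax+\xi r_P=b,\quad\langle r_D,x-x_0\rangle+\zeta=\mu_0,\quad x\in\mathcal K,\ \ \xi,\zeta\ge0. \tag{8}$$

We require that some optimal triple $(x_*,y_*,z_*)$ of $(P)$ and $(D)$ satisfy

$$r_P^Ty_*\le\mu_0/2,\qquad\langle r_D,x_*-x_0\rangle\le\mu_0/2. \tag{9}$$

This holds if $\rho_1N>\langle e,x_*\rangle$ and $\rho_2$ is large enough.

**Corollary 1.** Suppose that Assumptions 1 and 2 and condition (9) hold, and let $\epsilon\le1/2$. Applied to (8), Algorithm BPF finds $y$ and $x,z\succ0$ with
$$\langle x,z\rangle\le\epsilon\mu_0,\qquad\|\mathcal Ax-b\|\le2\epsilon\|r_P\|,\qquad\|\mathcal A^Ty+z-\mathcal Hx-c\|\le2\epsilon\|r_D\|.$$
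The expected number of iterations is as in Theorem 1, with $\ln(N/\epsilon)$ in place of $\ln(1/\epsilon)$.

*Proof.* Let $z_\xi,z_\zeta$ be the dual slacks of $\xi,\zeta$. The dual constraints of (8) are
$$\mathcal A^Ty+z-z_\zeta r_D=\mathcal Hx+c,\qquad r_P^Ty+z_\xi=\mu_0 .$$
The point $(x,\xi,\zeta)=(x_0,1,\mu_0)$, $y=0$, $(z,z_\xi,z_\zeta)=(z_0,\mu_0,1)$ is feasible and central. We run the algorithm from it until the gap is at most $\epsilon\mu_0$.

By (9), the triple $(x_*,y_*,z_*)$ extends to an optimal pair of (8) with $\xi^*=z_\zeta^*=0$ and $\zeta^*,z_\xi^*\ge\mu_0/2$. Apply (3) to the difference between the final iterate and this pair. It shows that the final gap is at least $\xi z_\xi^*+\zeta^*z_\zeta$. Hence $\xi+z_\zeta\le2\epsilon$. The two residuals are $-\xi r_P$ and $z_\zeta r_D$. □

## 5. Proof of Lemma 6

We fix the current point and work in the scaled space. By (1) and Lemma 4,

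$$\|v-e\|^2\le\Psi_0:=\Psi(v,v,1)\le1.01k,\qquad v\succeq e/2 .$$

Put $d_j=d(a_j)$. The algorithm never computes these elements. Define
$$\bar d=\frac1p\sum_jd_j,\qquad G=\frac1p\sum_j\langle a_j,d_j\rangle,\qquad S=\frac1p\sum_j\|d_j\|^2 .$$
Averaging (6) gives

$$2G+S\le4\Psi_0. \tag{10}$$

The first lemma is a regret bound. Its noise is proportional to the errors $d_j$, and (10) bounds those errors in turn.

**Lemma 7.** There is a random variable $W\ge0$ with $\mathbb EW\le k/5$ such that

$$R\|\bar d\|_\infty\le G+W. \tag{11}$$

*Proof.* Let $\mathbb E_j$ denote expectation given $g_1,\dots,g_{j-1}$. By Assumption 2, these probes determine $a_j$ and $d_j$.

Write $\hat d_j=s_jg_j$. By (7), $s_j=\langle g_j+r_j,d_j\rangle$, where $r_j$ is the residual of the $j$th solve and $\|r_j\|\le\delta\le10^{-3}$. Split
$$\hat d_j=d_j+\beta_j+\chi_j,\qquad\beta_j=\mathbb E_j\hat d_j-d_j,\qquad\mathbb E_j\chi_j=0 .$$
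Lemma 3, with the inequalities of Minkowski and Jensen, gives

$$\|\beta_j\|_\infty\le\delta\sigma\|d_j\|,\qquad\mathbb E_j\|\hat d_j\|_\infty^2\le1.01\sigma^2\|d_j\|^2,\qquad\mathbb E_j\|\chi_j\|_\infty^2\le4.04\sigma^2\|d_j\|^2. \tag{12}$$

Apply Lemma 2 along the sequence $u_j=u_{j-1}+\eta\hat d_j$, sum over $j$, and multiply by $R/\eta$. We obtain
$$R\Big\|\sum_j\hat d_j\Big\|_\infty\le\frac{R\ell}\eta+\sum_j\langle a_j,\hat d_j\rangle+\frac{R\eta}2\sum_j\|\hat d_j\|_\infty^2 .$$
Since $|\langle a_j,h\rangle|\le R\|h\|_\infty$, inequality (11) holds with
$$pW=\frac{R\ell}\eta+\frac{R\eta}2\sum_j\|\hat d_j\|_\infty^2+2R\sum_j\|\beta_j\|_\infty+\Big|\sum_j\langle a_j,\chi_j\rangle\Big|+R\Big\|\sum_j\chi_j\Big\|_\infty .$$

Let $D=\mathbb ES$. All expectations are finite, because the probes take finitely many values. The terms $\langle a_j,\chi_j\rangle$ are martingale differences, so (12) gives
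$$\mathbb E\Big|\sum_j\langle a_j,\chi_j\rangle\Big|\le R\sqrt{4.04\sigma^2pD}.$$
Next apply Lemma 2 along the partial sums of $\eta\chi_j$. The linear terms have mean zero, so
$$\mathbb E\Big\|\sum_j\chi_j\Big\|_\infty\le\frac\ell\eta+2.02\,\eta\sigma^2pD .$$
Combining these bounds with (12), we get
$$\mathbb EW\le\frac{2R\ell}{\eta p}+2.525R\eta\sigma^2D+2R\delta\sigma\sqrt D+2.01R\sigma\sqrt{D/p}.$$
Now substitute the parameters, using $p\ge10^5\sigma^2k\ell$, $\ell\ge\ln2$ and $\sqrt{kD}\le k+D/4$:
$$\mathbb EW\le0.03k+0.01515D+(0.006+0.023)\sqrt{kD}\le0.06k+0.023D .$$

By (11), $G\ge-W$. Hence (10) gives $D\le4.04k+2\,\mathbb EW$. Therefore $\mathbb EW\le0.153k+0.046\,\mathbb EW$, and so $\mathbb EW\le k/5$. □

Let $(x^+,z^+)$ be the scaled trial point that an exact solve in step 4 would produce. Let $\bar X$ and $\bar Z$ be the averages of $X(a_j)$ and $Z(a_j)$. By linearity of (2) and by (4),

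$$x^+=0.9v+0.1\bar X+0.05\bar d,\qquad z^+=0.9v+0.1\bar Z-0.05\bar d. \tag{13}$$

**Lemma 8.** If $W\le2k/5$, then
$$x^+,z^+\succeq0.4e,\qquad(x^+,z^+,0.509)\in\mathcal C,\qquad\langle x^+,z^+\rangle\le4N,\qquad\Psi(x^+,z^+,1)\le0.99k .$$

*Proof.* From (10) and (11),

$$G\ge-W,\qquad\|\bar d\|^2\le S\le4\Psi_0+2W,\qquad\|\bar d\|_\infty\le\frac{2\Psi_0+W}R\le0.81. \tag{14}$$

Since $e\preceq2v$, equation (13) gives
$$x^+\succeq0.1\bar X+0.819v,\qquad z^+\succeq0.1\bar Z+0.819v .$$
This proves the first assertion. The triples $(X(a_j),Z(a_j),1)$ and $(v,v,\frac12)$ lie in $\mathcal C$, and $0.1+0.819/2>0.509$. So the second assertion follows from Lemma 1.

The pair $(x^+,z^+)$ is a convex combination of $(v,v)$ and the pairs $(x(a_j),z(a_j))$. By convexity of the gap, (5) and (14),

$$\langle x^+,z^+\rangle\le0.9\|v\|^2+0.1\big(N-\tfrac12G\big)\le0.9\|v\|^2+0.1N+0.05W. \tag{15}$$

As $\|v\|\le2.01\sqrt N$ and $W\le0.4N$, this is at most $4N$.

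To bound the barrier, write
$$x^+=0.1\bar X+0.9(v+\bar d/18),\qquad z^+=0.1\bar Z+0.9(v-\bar d/18).$$
Let $h=Q(v^{-1/2})\bar d/18$. Since $v\succeq e/2$, we have $\|h\|\le\|\bar d\|/9$. Also $\pm h\preceq\|\bar d\|_\infty v^{-1}/18$, so $\|h\|_\infty\le1/9$. Hence
$$B(v+\bar d/18)+B(v-\bar d/18)=2B(v)-\langle e,\ln(e-h^2)\rangle\le2B(v)+\tfrac{81}{80}\|h\|^2\le2B(v)+\tfrac1{80}\|\bar d\|^2 .$$
Convexity of $B$ and $Z(a_j)=X(a_j)^{-1}$ give $B(\bar X)+B(\bar Z)\le0$. Using convexity again, together with (14),
$$B(x^+)+B(z^+)\le1.8B(v)+0.045\Psi_0+0.0225W .$$
Adding (15) and subtracting $N$ yields
$$\Psi(x^+,z^+,1)\le0.945\Psi_0+0.0725W\le0.99k .\qquad□$$

*Proof of Lemma 6.* By Lemma 7 and Markov's inequality, $W\le2k/5$ with probability at least $1/2$. Suppose that this event occurs, and let $(\tilde x,\tilde z)$ be the scaled trial point actually computed. It satisfies the linear constraints.

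By (3), $\|\tilde x-x^+\|$ and $\|\tilde z-z^+\|$ are at most $\delta/10$. With $\theta=\delta/4$, Lemma 8 therefore gives
$$(1-\theta)x^+\preceq\tilde x\preceq(1+\theta)x^+,\qquad(1-\theta)z^+\preceq\tilde z\preceq(1+\theta)z^+ .$$
Since $0.509(1-\theta)\ge\frac12$, Lemma 1 shows that $(\tilde x,\tilde z,\frac12)\in\mathcal C$. Moreover,
$$\Psi(\tilde x,\tilde z,1)\le0.99k+4N(2\theta+\theta^2)-2N\ln(1-\theta)\le0.99k+11\theta N\le k,$$
because $\delta\le10^{-3}k/N$. Thus the trial point lies in $\mathcal N_k$. □

## 6. Optimality of the step length

For a subspace $\mathcal L\subseteq\mathbb R^N$, consider the LP

$$\min\{e^Tx:\ x\in e+\mathcal L,\ x\ge0\}. \tag{16}$$

Its dual slacks satisfy $z\in e+\mathcal L^\perp$ and $z\ge0$. The point $x=z=e$ is central, with gap $N$. At this point, the Newton system splits a right-hand side into its components $\Delta x\in\mathcal L$ and $\Delta z\in\mathcal L^\perp$.

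An *$(r,p)$-iteration* is a possibly randomized procedure that submits $r$ successive batches of at most $p$ right-hand sides to this system, and then outputs a pair $(x,z)$. Each batch may depend on earlier answers, and computation is unrestricted. The returned pairs $(\Delta x,\Delta z)$ are its only information about $\mathcal L$.

One iteration of Algorithm BPF is a $(2,p)$-iteration. For $p\le N$, it reduces $\mu$ by a fraction of order $\sqrt{p/(N\ln2N)}$ when it is accepted.

**Theorem 2.** For every $r\ge1$ there is a constant $C_r$ with the following property. For all $N,p\ge1$, there is a distribution of $\mathcal L$ under which any $(r,p)$-iteration has probability at most $1/4$ of returning a feasible pair with
$$x^Tz<\big(1-C_r\sqrt{p/N}\big)N .$$

The proof exposes a Haar-distributed matrix one batch at a time, in the manner of lower bounds for matrix-vector products [2, 7]. We first show that each newly exposed part creates negative coordinates.

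**Lemma 9.** For every $M>0$ there is $\gamma(M)>0$ with the following property. Given $\varepsilon'>0$, let $s\ge1$, and let $h/s$ be sufficiently large in terms of $M$ and $\varepsilon'$. Let $Y\subseteq\mathbb R^h$ be a subspace and $U$ a Euclidean space, with $\dim Y+\dim U\le s$. Let $T:U\to Y^\perp$ be a uniformly distributed isometric embedding. Then, with probability at least $1-\varepsilon'$,
$$\|(y+Tu)_-\|\ge\gamma(M)\|u\|\qquad\text{for all }y\in Y,\ u\in U\text{ with }\|y\|\le M\|u\| .$$
Here the negative part may be taken over any fixed $h-1$ of the coordinates.

*Proof.* Let $\pi_M$ be the probability that a standard normal variable is at most $-2M-1$, and put $\varepsilon=\sqrt{\pi_M}/12$. Let $\Gamma:U\to\mathbb R^h$ have independent $N(0,1/h)$ entries. We may realize $T$ as the polar factor of the projection of $\Gamma$ onto $Y^\perp$.

For $m_1\ge m_2$, the singular values of an $m_1\times m_2$ standard Gaussian matrix lie within $\sqrt{m_2}+\tau$ of $\sqrt{m_1}$, except with probability $2e^{-\tau^2/2}$ [6, Theorem II.13]. Apply this to the projections of $\Gamma$ onto $Y$ and onto $Y^\perp$. When $h/s$ is large, it gives $\|T-\Gamma\|\le\varepsilon$ with probability at least $1-\varepsilon'/2$.

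Fix $(y,u)$ with $\|u\|=1$ and $\|y\|\le M$. For $h\ge4$, at least $h/2$ of the $h-1$ coordinates satisfy $y_i\le2M/\sqrt h$. Independently for each of them, $(y+\Gamma u)_i\le-1/\sqrt h$ with probability at least $\pi_M$. By Chernoff's bound,
$$\|(y+\Gamma u)_-\|\ge\sqrt{\pi_M}/2$$
except with probability $e^{-\pi_Mh/16}$.

The set of such pairs $(y,u)$ has an $\varepsilon$-net with at most $(1+2(M+1)/\varepsilon)^s$ points. When $h/s$ is large, the last inequality holds on the whole net with probability at least $1-\varepsilon'/2$. Replacing $\Gamma$ by $T$ loses at most $\varepsilon$, and leaving the net loses at most $2\varepsilon$. So we may take $\gamma(M)=\sqrt{\pi_M}/4$. □

*Proof of Theorem 2.* Let $q=2(r+1)$ and $h=\kappa p$, where $\kappa$ is a large integer depending only on $r$. We will have $C_r\ge\sqrt{2\kappa}$, so the assertion is trivial if $N<2h$. Assume that $N\ge2h$.

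*The instance.* Split the coordinates into sets $I_0,I_1,I_2$ of sizes $N-2h+1$, $h-1$ and $h$. Let $\hat e$ be the normalized indicator vector of $I_0$, and put
$$E_1=\mathbb R\hat e\oplus\mathbb R^{I_1},\qquad E_2=\mathbb R^{I_2}.$$
Let $O:E_1\to E_2$ be a Haar-distributed isometry, and let $\mathcal L=\{w+Ow:w\in E_1\}$. Then
$$\mathcal L^\perp=\{w-Ow:w\in E_1\}\oplus(E_1\oplus E_2)^\perp,\qquad e\in E_1\oplus E_2 .$$
Negative parts will be taken over the coordinates in $I_1\cup I_2$.

*Exposing $O$.* Fix the random choices of the procedure. A right-hand side with components $g_1\in E_1$ and $g_2\in E_2$ can be answered from $Og_1$ and $O^Tg_2$. We treat $x+z-2e$, formed from the output, as one more batch. This gives $q$ stages, each applying $O$ or $O^T$ to at most $p$ vectors.

Let $W_j\subseteq E_1$ be the subspace on which $O$ is known after stage $j$, so that $\dim W_j\le jp$. By invariance, conditionally on the first $j$ stages, $O$ is a Haar-distributed isometry from $E_1\ominus W_j$ to $E_2\ominus OW_j$.

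We claim that there are constants $\gamma_j\in(0,1]$, depending only on $j$, such that with probability at least $1-j/(4q)$,

$$\|(w\pm Ow)_-\|\ge\gamma_j\|w\|\qquad\text{for all }w\in W_j\text{ and both signs}. \tag{17}$$

For $j=0$ take $\gamma_0=1$. Suppose that (17) holds at stage $j-1$. Write $w\in W_j$ as $w=w_0+w_1$, with $w_0\in W_{j-1}$ and $w_1\perp W_{j-1}$. Put $M=4/\gamma_{j-1}$.

If $\|w_0\|\ge M\|w_1\|$, then
$$\|(w\pm Ow)_-\|\ge\gamma_{j-1}\|w_0\|-\sqrt2\|w_1\|\ge\tfrac14\gamma_{j-1}\|w\| .$$

Otherwise we use Lemma 9 with $s=qp$ and $\varepsilon'=1/(4q)$, which is possible if $\kappa$ is large.

* If stage $j$ applies $O$, take $Y=OW_{j-1}$, let $U$ be the span of the queries projected orthogonally to $W_{j-1}$, and let $T=O|_U$. The $E_2$-component of $w\pm Ow$ is $\pm(Ow_0+Tw_1)$.
* If stage $j$ applies $O^T$, take $Y=W_{j-1}$, let $U$ be the span of the queries projected orthogonally to $OW_{j-1}$, and let $T=O^T|_U$. The $E_1$-component is $w_0+T(Ow_1)$, and we omit the coordinate $\hat e$.

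In both cases,
$$\|(w\pm Ow)_-\|\ge\gamma(M)\|w_1\|\ge\frac{\gamma(M)}{1+M}\|w\| .$$
This proves (17) with $\gamma_j=\min\{\gamma_{j-1}/4,\ \gamma(M)/(1+M)\}$.

*The gap.* Suppose that (17) holds for $j=q$ and that the output is feasible. Then $x-e$ and $z-e$ are the projections of $x+z-2e$ onto $\mathcal L$ and $\mathcal L^\perp$. Hence $x-e=w+Ow$ for some $w\in W_q$.

Since $x\ge0$, we have $\|(w+Ow)_-\|\le\sqrt{2h}$. So $\|w\|\le\sqrt{2h}/\gamma_q$, and
$$e^T(x-e)\ge-\sqrt N\cdot\sqrt2\,\|w\|\ge-2\sqrt{Nh}/\gamma_q .$$
The component of $z-e$ in $E_1\oplus E_2$ is $w'-Ow'$ for some $w'\in W_q$. Its other component is supported on $I_0$ and is orthogonal to $e$. The same bound therefore holds for $e^T(z-e)$. Since $(x-e)^T(z-e)=0$,
$$x^Tz=N+e^T(x-e)+e^T(z-e)\ge N-4\sqrt{Nh}/\gamma_q .$$
The theorem follows with $C_r=4\sqrt\kappa/\gamma_q$. □

**Remark.** Theorem 2 shows that the worst-case progress of one iteration of this form cannot exceed that of Algorithm BPF by more than a factor $O(\sqrt{\ln2N})$ on the orthant. It does not exclude a method that does better over a whole run by carrying information from one Newton matrix to the next.
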